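\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}

\title{The Oracle Complexity of Nonsmooth Coordinate Optimization\\ via Sampled Cutting Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many exact partial derivatives, or exact function values, are needed to minimize a nonsmooth convex function over a box with arbitrary half-widths $R_i$ and per-coordinate Lipschitz constants $L_i$. Up to universal constants in the accuracy $\eps$ and logarithmic factors in the count, the answer is $k^2$, where $k$ is the least positive integer with
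\[
\sum_i \min\Big\{\frac1k,\ \Big(\frac{R_iL_i}{k\eps}\Big)^{2/3},\ \frac{R_iL_i}{\eps}\Big\}\le 1 .
\]
The upper bound comes from a center-of-gravity method that cuts with sparse, importance-sampled subgradients. It can improve polynomially on both coordinate descent and cutting planes: for $R_iL_i=i^{-2}$ each of them gives about $\eps^{-2}$ queries, whereas the complexity is $\widetilde\Theta(\eps^{-4/3})$. The lower bound holds for all randomized algorithms. For function values, we extend the characterization to all quadratically convex domains and gradient sets, including every ellipsoid.
\end{abstract}

\section{Introduction}

Many large optimization problems are solved by methods that never form a gradient. Coordinate methods read one partial derivative at a time, and derivative-free methods read one function value. They are most attractive when the variables differ widely in importance, since the effort can then be spent unevenly. We ask how much this can save when the objective is convex but not smooth.

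In the basic scenario, the domain is $\cK=\prod_{i=1}^n[-R_i,R_i]$, and $f\colon\bR^n\to\bR$ is an unknown convex function whose subgradients satisfy $|g_i|\le L_i$. The numbers $R_i,L_i$ are known. By rescaling, only the \emph{weights} $a_i=R_iL_i$ matter, and we write $A=\sum_i a_i$. A \emph{coordinate oracle} fixes a subgradient $g(x)\in\partial f(x)$ at each point and answers the query $(x,i)$ with $g_i(x)$. A \emph{value oracle} answers $x$ with $f(x)$. Both are exact. Let $Q_\partial(\eps)$ and $Q_0(\eps)$ be the least numbers of queries to these oracles with which a randomized algorithm, on every instance, returns $\hat x\in\cK$ such that
\[
\bP\big[f(\hat x)-\min\nolimits_{\cK}f\le\eps\big]\ge 2/3 .
\]
Queries may be placed anywhere in $\bR^n$, although our algorithms stay in $\cK$. Throughout, $c$ and $C$ are positive universal constants, and $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$.

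Non-uniform coordinate sampling was analyzed for smooth functions by Nesterov \cite{nesterov}. Mohri and Yang \cite{my} treated the nonsmooth case. They combined per-coordinate adaptive regularization with sampling probabilities proportional to $a_i^{2/3}$, and their regret bound yields
\begin{equation}\label{eq:my}
Q_\partial(\eps)\le \frac{C}{\eps^2}\Big(\sum_i a_i^{2/3}\Big)^3 .
\end{equation}
This can be independent of the dimension. However, its dependence on $\eps$ does not improve when the weights decay quickly. No worst-case regret bound can repair this, since the regret over $T$ rounds is of order at least $A\sqrt T$ even with full gradients.

Cutting-plane methods have the opposite strengths. The center-of-gravity method \cite{levin,newman,bv} gives
\begin{equation}\label{eq:cp}
Q_\partial(\eps)\le Cn^2\log(2A/\eps),
\end{equation}
and similar bounds hold for function values \cite{protasov,lsv}. Here accuracy is cheap, but every coordinate is read at every step. Either method can be helped by freezing coordinates of total weight $\eps$. For $a_i=i^{-2}$ this leaves about $1/\eps$ coordinates, and both bounds are still of order at least $\eps^{-2}$.

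Lower bounds are well developed for \emph{stochastic} coordinate and two-point oracles \cite{acmt,djww}, but they rely on noise. For exact oracles, the classical bounds \cite{ny} charge no more for a gradient than for a single number. Recently, Kerger \cite{kerger} obtained a nearly quadratic lower bound for deterministic algorithms with exact values. Zhang et al.\ \cite{zhang} obtained $\widetilde\Omega(n\min\{n,\eps^{-2}\})$ for randomized algorithms on the Euclidean ball.\footnote{These two preprints are cited from memory. No proof below depends on them.} In that isotropic setting, the better of the two classical approaches is already nearly optimal.

This paper shows that unequal weights call for a different algorithm, and finds the complexity for every choice of weights. Define
\begin{equation}\label{eq:k}
\Psi_a(k,\eps)=\sum_{i=1}^n\min\Big\{\frac1k,\Big(\frac{a_i}{k\eps}\Big)^{2/3},\frac{a_i}{\eps}\Big\},
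\qquad
k_a(\eps)=\min\{k\in\{1,2,\dots\}:\Psi_a(k,\eps)\le1\}.
\end{equation}
For $0<\eps<A$ and $k=k_a(\eps)$, we prove
\[
Q_\partial(C\eps)\le Ck^2\log(2A/\eps)
\qquad\text{and}\qquad
Q_\partial(c\eps)\ge \frac{c\,k^2}{\log(2k)} .
\]
The same holds for $Q_0$, with $\log^2(2k)$ in the lower bound. Using the first term of the minimum for every $i$ recovers \eqref{eq:cp}, using the second recovers \eqref{eq:my}, and the third corresponds to freezing. Thus each coordinate can receive its cheapest treatment, however $f$ couples the coordinates, and no other method does substantially better.

Section~\ref{sec:alg} introduces the \emph{Sampled Center-of-Gravity} (SCG) algorithm and a general guarantee for it. Section~\ref{sec:apps} applies it to boxes and to quadratically convex sets. Section~\ref{sec:lower} gives the matching lower bounds and works out the resulting rates.

\section{Sampled Center-of-Gravity algorithms}\label{sec:upper}

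\subsection{SCG algorithm}\label{sec:alg}

In this subsection $\cK$ is any compact convex set, $x^*$ minimizes $f$ over $\cK$, and $\Sigma$ is positive definite. We call a random vector $\hat g$ \emph{$\gamma$-accurate at $x$} if
\begin{equation}\label{eq:acc}
\bE\big[\big(f(x)-f(x^*)-\hat g\cdot(x-x^*)\big)_+\big]+\bE\|\hat g\|_\Sigma\le\gamma .
\end{equation}
The first term tests $\hat g$ in only one direction, so $\hat g$ may be far from every subgradient.

Algorithm~\ref{alg:scg} replaces the shrinking body of a cutting-plane method by a log-concave distribution. Its cuts are soft, so that an erroneous cut does limited damage. The initial distribution may extend far beyond $\cK$.

\begin{algorithm}[ht]
\caption{SCG}\label{alg:scg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\Sigma$, a nondegenerate Gaussian $\pi_1$, $B>0$, $\eta\in(0,1/100]$, number of rounds $M$.
\For{$t=1,\dots,M$}
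\State Find $z_t$ with $\|z_t-\bE_{\pi_t}X\|_{\Cov(\pi_t)^{-1}}\le\eta$ (for example, the mean of $\pi_t$).
\State Set $x_t=\argmin_{x\in\cK}\|x-z_t\|_{\Sigma^{-1}}$ and $\nu_t=\Sigma^{-1}(z_t-x_t)$.
\State Obtain an estimate $\hat g_t$ at $x_t$.
\State Set $h_t=\hat g_t+\lambda_t\nu_t$, with the least $\lambda_t\ge0$ such that $h_t\cdot(z_t-x_t)\ge0$.
\State Update $\pi_{t+1}\propto\pi_te^{-\ell_t}$, where $\ell_t(x)=\frac\eta B\max\{h_t\cdot(x-x_t),-B\}$.
\EndFor
\State \textbf{Return} $\hat x=x_t$ for a uniformly random $t\in\{1,\dots,M\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[SCG]\label{th:scg}
Assume that each $\hat g_t$ is $\gamma$-accurate at $x_t$ conditionally on the past, and that $\mathrm{KL}(\cN(x^*,\Sigma)\,\|\,\pi_1)\le D$, where $\gamma,D>0$. Then
\[
\bP\big[f(\hat x)-f(x^*)\ge B\big]\le\frac\gamma B+\frac{D}{\eta M}+1700\,\eta .
\]
In particular, for $B=12\gamma$, $\eta=1/20400$ and $M=\lceil12D/\eta\rceil$, the error is less than $12\gamma$ with probability at least $3/4$.
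\end{theorem}

\begin{proof}
Optimality of the projection gives $\nu_t\cdot(x^*-x_t)\le0$. Also $h_t\cdot(z_t-x_t)=h_t^\top\Sigma\nu_t$, so $h_t$ is either $\hat g_t$ or its projection onto the orthogonal complement of $\nu_t$ in the inner product defined by $\Sigma$. Hence
\begin{equation}\label{eq:h}
h_t\cdot(x^*-x_t)\le\hat g_t\cdot(x^*-x_t),\qquad\|h_t\|_\Sigma\le\|\hat g_t\|_\Sigma .
\end{equation}

Each $\ell_t$ is convex, so each $\pi_t$ is log-concave. For $X\sim\pi_t$, the variable $U=\frac\eta Bh_t\cdot(X-x_t)$ is log-concave, and lines 3 and 6 give $\bE U\ge-\eta\sqrt{\Var U}$. Lemma~\ref{lem:cut} in the appendix then gives $\bE_{\pi_t}e^{-\ell_t}\le1+1700\eta^2$, whatever the size of $h_t$. Let $q=\cN(x^*,\Sigma)$. By the Gibbs variational inequality, on every run,
\[
-D-\sum_{t=1}^M\bE_q\ell_t\le\log\bE_{\pi_1}e^{-\sum_t\ell_t}=\sum_{t=1}^M\log\bE_{\pi_t}e^{-\ell_t}\le1700\eta^2M .
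\]

Put $\Delta_t=f(x_t)-f(x^*)\ge0$ and $\xi_t=(\Delta_t-\hat g_t\cdot(x_t-x^*))_+$. By \eqref{eq:h}, for every $x$,
\[
\tfrac B\eta\,\ell_t(x)\le-\min\{\Delta_t,B\}+\xi_t+|h_t\cdot(x-x^*)| .
\]
The last term has $q$-expectation at most $\|h_t\|_\Sigma\le\|\hat g_t\|_\Sigma$. Combining the two displays,
\[
\sum_{t=1}^M\min\{\Delta_t,B\}\le\sum_{t=1}^M\big(\xi_t+\|\hat g_t\|_\Sigma\big)+\frac{BD}\eta+1700\eta BM .
\]
Take expectations, use \eqref{eq:acc}, and divide by $BM$.
\end{proof}

Theorem~\ref{th:scg} contains both classical rates. Take exact subgradients of norm at most one on the unit ball, and $\Sigma=\eps^2I$. The choice $\pi_1=\cN(0,\Sigma)$ gives $D=O(\eps^{-2})$, and $\pi_1=\cN(0,I+\Sigma)$ gives $D=O(n\log(2/\eps))$. Since relative entropy adds over coordinates, one run can have the first behavior in some coordinates and the second in others.

Several ingredients come from earlier work. Comparison with a Gaussian centered at $x^*$ is standard for exponential weights \cite{kn,hek}. Line 6 is the constraint reduction of Cutkosky \cite{cutkosky}. Marsden et al.\ \cite{mosz} used the fact that a cut needs to be accurate only in the direction of the minimizer. What we need in addition is a number of cuts governed by $D$, which can be far smaller than the dimension.

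Line 3 makes no oracle queries. It can be carried out, with high probability, by polynomial-time log-concave sampling \cite{lv}. We count only queries below.

\subsection{Applications}\label{sec:apps}

The proofs for this subsection are in Appendix~\ref{app:upper}.

\subsubsection{Coordinate sampling on a box}

Rescale so that $\cK=[-1,1]^n$ and $L_i=a_i$. Let $k=k_a(\eps)$ and $\theta=\eps/\sqrt k$. Partition the coordinates into sets $H$ (heavy), $S$ (sampled) and $F$ (frozen), according to whether the first, second or third term attains the minimum in \eqref{eq:k}. Ties go to the later term. Fix $x_i=0$ on $F$, and on $H\cup S$ set
\begin{equation}\label{eq:par}
p_i=\min\{1,(a_i/\theta)^{2/3}\},\qquad\sigma_i=\frac{\theta p_i}{a_i},\qquad\Sigma=\diag(\sigma_i^2),\qquad\pi_1=\cN(0,I+\Sigma).
\end{equation}
In each round, read coordinate $i$ of the subgradient with probability $p_i$, independently over $i$. Set $\hat g_i=g_i/p_i$ if it is read, and $\hat g_i=0$ otherwise.

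\begin{theorem}[SCG-Box]\label{th:box}
For all weights and all $0<\eps<A$, with $k=k_a(\eps)$,
\[
\max\{Q_\partial(37\eps),\,Q_0(73\eps)\}\le Ck\Big(k+\sum_{i\in H}\log(1+a_i/\theta)\Big).
\]
The right-hand side is $O(k^2\log(2A/\eps))$.
\end{theorem}

On $S$, the probabilities are proportional to those of Mohri and Yang. The gain over \eqref{eq:my} comes from $H$. Coordinate descent may spend nearly all its queries there, whereas SCG reads no coordinate more than $\widetilde O(k)$ times.

\subsubsection{Function values on quadratically convex sets}

A convex body is \emph{quadratically convex} if it is invariant under sign changes of the coordinates and its image under $x\mapsto(x_1^2,\dots,x_n^2)$ is convex. Weighted $\ell_p$ balls with $2\le p\le\infty$ are examples. Let $\cK$ and $\cG$ be two such bodies, and define $Q_0$ as before for convex functions whose subgradients lie in $\cG$. Put
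\[
A=\max_{x\in\cK,\,g\in\cG}g\cdot x,\qquad
k_{\cK,\cG}(\eps)=\max_{x\in\cK,\,g\in\cG}k_{(|x_1g_1|,\dots,|x_ng_n|)}(\eps).
\]
Thus $k_{\cK,\cG}$ is the value of \eqref{eq:k} for the hardest pair of inscribed boxes.

\begin{theorem}[SCG-Gen]\label{th:gen}
For $0<\eps<A$ and $k=k_{\cK,\cG}(\eps)$, we have $Q_0(C\eps)\le Ck^2\log(2kA/\eps)$.
\end{theorem}

The reduction to a hardest box follows an idea of Donoho, Liu and MacGibbon \cite{dlm} in Gaussian estimation. Cheng, Levy and Duchi \cite{cld} applied that idea to stochastic gradient methods.

\section{Lower bounds for exact oracles}\label{sec:lower}

\subsection{Lower bound on a box}

We now show that the quantity in \eqref{eq:k} limits every algorithm. The proofs for this section are in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound]\label{th:lower}
For all weights and all $0<\eps<A$, with $k=k_a(\eps)$,
\[
Q_\partial(c\eps)\ge\frac{ck^2}{\log(2k)},\qquad Q_0(c\eps)\ge\frac{ck^2}{\log^2(2k)} .
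\]
The second bound holds even if a query $(x,u)\in\bR^n\times\bR^n$ returns both $f(x)$ and $g(x)\cdot u$.
\end{theorem}

The basic instance is a maximum of random linear forms. As in the Euclidean bound of \cite{zhang}, we control the posterior means of these forms. We do so on the cube, by simulating each query with messages that involve one form at a time. We then combine independent instances at all scales of the weights. The exponent $2/3$ appears because the algorithm must divide its queries among the scales.

\subsection{Applications}

\subsubsection{Rates on boxes}

Theorems~\ref{th:box} and~\ref{th:lower} identify a range in which coordinate descent cannot be improved. Suppose the method of Mohri and Yang runs for $T$ steps, and each coordinate is sampled between $1$ and $\sqrt T$ times in expectation. For $k=\sqrt T$ and $\eps=(\sum_ia_i^{2/3})^{3/2}/\sqrt T$, the second term in \eqref{eq:k} is then the smallest for every $i$. So \eqref{eq:my} is optimal, up to a logarithm and a constant in the accuracy.

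Outside this range the gain can be polynomial. Splitting the sum in \eqref{eq:k} at $i=k$ and $i=k^2$ gives the following rates for both oracles. We omit logarithms and constants depending on $s$, take $\eps$ small, and in the last two rows take $n$ large in terms of $\eps$.
\begin{center}
\begin{tabular}{lcc}
\hline
Weights & Better of \eqref{eq:my} and \eqref{eq:cp}, with freezing & Complexity\\
\hline
$a_i=1/n$ & $\min\{n^2,n\eps^{-2}\}$ & $\min\{n^2,n\eps^{-2}\}$\\
$a_i=i^{-s}$, $1<s\le3/2$ & $\eps^{-1/(s-1)}$ & $\eps^{-1/(s-1)}$\\
$a_i=i^{-s}$, $s>3/2$ & $\min\{\eps^{-2},\eps^{-2/(s-1)}\}$ & $\eps^{-4/(2s-1)}$\\
\hline
\end{tabular}
\end{center}

\subsubsection{Derivative-free optimization beyond boxes}

\begin{corollary}[Hardest box]\label{cor:gen}
In the setting of Theorem~\ref{th:gen}, $Q_0(c\eps)\ge ck^2/\log^2(2k)$.
\end{corollary}

The box formula therefore governs derivative-free optimization for every quadratically convex pair. In the Euclidean case, the maximum over boxes can be evaluated.

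\begin{corollary}[Ellipsoids]\label{cor:ell}
Consider convex functions that are $1$-Lipschitz in the Euclidean norm, over an ellipsoid with semi-axes $s_1\ge\dots\ge s_n>0$. For $0<\eps<s_1$, let $k$ be the least positive integer with
\[
\sum_{i\,:\,s_i>\eps}\min\{k,\ s_i^2/\eps^2\}\le k^2 .
\]
Then $Q_0(C\eps)\le Ck^2\log(2ks_1/\eps)$ and $Q_0(c\eps)\ge ck^2/\log^2(2k)$.
\end{corollary}

For the unit ball this is the known rate $\widetilde\Theta(n\min\{n,\eps^{-2}\})$. For $s_i=i^{-s}$ with $s>1/2$ and $n$ large, it is $\widetilde\Theta(\eps^{-4/(2s+1)})$. This is polynomially smaller than both the $\eps^{-2}$ of two-point gradient methods \cite{djww,shamir,acpt} and the $\eps^{-2/s}$ of cutting planes on the axes longer than $\eps$.

\section{Conclusion}

We characterized the query complexity of nonsmooth convex minimization from partial derivatives on every box, and from function values for every quadratically convex pair. Importance sampling with exponent $2/3$ is the right treatment for coordinates of intermediate weight. Heavy coordinates should be handled by cuts, and a single algorithm can do both.

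The bounds match only up to logarithmic factors. The factor $\log(2A/\eps)$ is significant when the weights decay geometrically, since $k$ is then itself logarithmic. The algorithm also needs the weights in advance, and its constants and sampling cost are too large for direct practical use.

\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

We use two facts about a real log-concave variable $U$ with standard deviation $s>0$: we have $\bP[U\ge\bE U]\ge1/e$, and the density of $U$ is at most $1/s$ \cite[Section 5]{lv}.

\begin{lemma}[Soft cuts]\label{lem:cut}
Let $0<\eta\le1/100$. Let $U$ be log-concave or constant, with standard deviation $s$ and $\bE U\ge-\eta s$. Then $\bE e^{-\max\{U,-\eta\}}\le1+1700\eta^2$.
\end{lemma}

\begin{proof}
Shifting $U$ down cannot decrease the left-hand side, so assume $\bE U=-\eta s$. Let $W=\max\{U,-\eta\}$. Then $W\ge U$ and $|W|\le|U|$.

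If $s\le40\eta$, use $e^{-w}\le1-w+w^2$ for $w\ge-1$ to get
\[
\bE e^{-W}\le1+\eta s+s^2(1+\eta^2)\le1+1700\eta^2 .
\]
If $s>40\eta$, then $\bP[U\ge4\eta]\ge\bP[U-\bE U\ge0.11s]\ge1/e-0.11>1/4$. Hence
\[
\bE e^{-W}\le\tfrac34e^\eta+\tfrac14e^{-4\eta}\le\tfrac34(1+\eta+\eta^2)+\tfrac14(1-4\eta+8\eta^2)\le1 .\qedhere
\]
\end{proof}

The next lemma is the usual replacement of derivatives by differences at a perturbed point, as in \cite{djww,lsv}.

\begin{lemma}[Finite differences]\label{lem:fd}
Let $\cK$ be a convex body with $0$ in its interior, and let $f$ be convex with a known Euclidean Lipschitz constant $\Lambda$. Consider an estimator $\hat g=\sum_{l=1}^r(g\cdot w_l)w'_l$, where $r$ and the vectors $w_l,w'_l$ are drawn from a fixed finitely supported distribution. Suppose it is $\gamma$-accurate at $x$ for every $x\in\cK$ and $g\in\partial f(x)$. Then a $2\gamma$-accurate estimate at any $x\in\cK$ can be computed from $r+1$ values of $f$ in $\cK$.
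\end{lemma}

\begin{proof}
Let $y=(1-\rho)x+\frac\rho2\omega$, with $\omega$ independent and uniform on $\cK$. Replace each $g\cdot w$ by $d_w=(f(y+\delta w)-f(y))/\delta$. For small $\delta/\rho$, all these points lie in $\cK$. Almost surely $f$ is differentiable at them, and by convexity
\[
0\le d_w-\nabla f(y)\cdot w\le\big(\nabla f(y+\delta w)-\nabla f(y)\big)\cdot w .
\]
The right-hand side has expectation at most $2\Lambda\|w\|_2$ times the total variation distance between the laws of $y$ and $y+\delta w$. This tends to zero with $\delta/\rho$, uniformly in $x$ and $f$.

The computed estimate is thus arbitrarily close in $L^1$ to the one built from $\nabla f(y)$. The latter is uniformly bounded and $\gamma$-accurate at $y$. Replacing $y$ by $x$ in \eqref{eq:acc} changes the left-hand side by $O(\rho)$, again uniformly. Choose $\rho$ and then $\delta$ small enough.
\end{proof}

We will also use that, for $|u|\le1$,
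\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\cN(u,\sigma^2)\,\|\,\cN(0,1+\sigma^2)\big)
=\tfrac12\log(1+\sigma^{-2})+\frac{u^2-1}{2(1+\sigma^2)}\le\tfrac12\log(1+\sigma^{-2}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:box}]
On $H\cup S$, the probability $p_i$ is $k$ times the $i$th summand of $\Psi_a(k,\eps)$. Therefore
\[
\sum_{i\in H\cup S}p_i\le k,\qquad|H|\le k,\qquad\sum_{i\in F}a_i\le\eps .
\]
Freezing $F$ raises the minimum by at most $\eps$. We work with the restricted function and a minimizer $x^*$ of it.

On $H$ we have $p_i=1$ and $\sigma_i=\theta/a_i$. On $S$ we have $a_i^2=\theta^2p_i^3$ and $\sigma_i^{-2}=p_i$. The estimate is unbiased, and for $x$ in the cube,
\begin{align*}
\bE\|\hat g\|_\Sigma^2&\le\sum_{i\in H\cup S}\frac{a_i^2\sigma_i^2}{p_i}=\theta^2\sum_{i\in H\cup S}p_i\le\eps^2,\\
\Var\big(\hat g\cdot(x-x^*)\big)&\le4\sum_{i\in S}\frac{a_i^2}{p_i}=4\theta^2\sum_{i\in S}p_i^2\le4\eps^2 .
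\end{align*}
Since $f(x)-f(x^*)\le g\cdot(x-x^*)$, the estimate is $3\eps$-accurate. By \eqref{eq:kl} we may take
\[
D=\frac k2+\sum_{i\in H}\log(1+a_i/\theta)\le\frac k2+k\log\Big(1+\frac A{k\theta}\Big)\le\frac k2+k\log(1+A/\eps),
\]
where the first inequality uses concavity and $|H|\le k$.

Theorem~\ref{th:scg} gives total error at most $36\eps+\eps$ with probability at least $3/4$, after $M=O(D)$ rounds. The expected number of queries is at most $kM$. Aborting after $12kM$ queries adds at most $1/12$ to the failure probability, for a total of $1/3$. With values, Lemma~\ref{lem:fd} doubles $\gamma$ and adds one query per round.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gen}]
\emph{A common partition.} Let $\cK^2$ and $\cG^2$ be the images of the two bodies under coordinatewise squaring. For $(u,v)\in\cK^2\times\cG^2$ and probability vectors $\lambda_i\in\bR^3$, consider
\[
\sum_i\Big[\frac{\lambda_{i1}}k+\lambda_{i2}\frac{(u_iv_i)^{1/3}}{(k\eps)^{2/3}}+\lambda_{i3}\frac{(u_iv_i)^{1/2}}\eps\Big].
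\]
This is continuous, linear in $\lambda$, and concave in $(u,v)$. By the definition of $k$, its minimum over $\lambda$ is at most one for every $(u,v)$. The minimax theorem gives a single $\lambda$ for which it is at most one for all $(u,v)$. Assign each $i$ to $H$, $S$ or $F$ according to an entry of $\lambda_i$ that is at least $1/3$. Then, for all $(u,v)$,
\[
|H|\le3k,\qquad\sum_{i\in S}(u_iv_i)^{1/3}\le3(k\eps)^{2/3},\qquad\sum_{i\in F}(u_iv_i)^{1/2}\le3\eps .
\]
Setting the coordinates in $F$ to zero preserves membership in $\cK$ and raises $f$ by at most $3\eps$. We freeze them.

\emph{Enclosing ellipsoids.} If $S\neq\emptyset$, let $(u^*,v^*)$ maximize $\sum_{i\in S}(u_iv_i)^{1/3}$, with maximum $W$. All its entries on $S$ are positive. Otherwise, mixing in a strictly positive point with weight $t$ would gain at least a constant times $t^{2/3}$ and lose $O(t)$. Put $w_i=(u_i^*v_i^*)^{1/3}/W$. First-order optimality in $u$ and in $v$ gives
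\[
\sum_{i\in S}\frac{w_ix_i^2}{u_i^*}\le1\quad(x\in\cK),\qquad\sum_{i\in S}\frac{w_ig_i^2}{v_i^*}\le1\quad(g\in\cG).
\]
After multiplying $x_i$ by $\sqrt{w_i/u_i^*}$, and dividing $g_i$ by the same factor, these become
\[
\sum_{i\in S}x_i^2\le1,\qquad\sum_{i\in S}g_i^2/s_i^2\le1,\qquad\text{where }s_i^2=\frac{u_i^*v_i^*}{w_i^2}=W^3w_i .
\]
Thus $\sum_{i\in S}s_i^2=W^3\le27k^2\eps^2$. Move to $H$ the at most $k$ indices with $s_i^2>27k\eps^2$, so that $|H|\le4k$. Rescale each coordinate in $H$ so that $\max_{\cK}|x_i|=1$. Sign invariance then gives $|g_i|\le A$ there.

\emph{The estimator.} Read $g_i$ for all $i\in H$. For $i\in S$, with independent uniform signs $\zeta_{li}$, set
\[
\hat g_i=\frac1k\sum_{l=1}^k\Big(\sum_{j\in S}\frac{\zeta_{lj}g_j}{s_j}\Big)s_i\zeta_{li}.
\]
This is unbiased and uses at most $5k$ linear measurements of $g$ in total. By Cauchy--Schwarz and $\bE(\zeta\cdot y)^4\le3\|y\|_2^4$, for every $y$,
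\[
\Var(\hat g\cdot y)\le\frac3k\sum_{i\in S}s_i^2y_i^2 .
\]
In particular, $\Var(\hat g\cdot(x-x^*))\le324\eps^2$. Take $\Sigma=\diag(\sigma_i^2)$, with $\sigma_i^2=\eps^2/(kA^2)$ on $H$ and $\sigma_i^2=1/k$ on $S$. Then
\[
\bE\|\hat g\|_\Sigma^2\le4\eps^2+\frac1k\Big(27k\eps^2+\frac3k\cdot27k^2\eps^2\Big)=112\eps^2 ,
\]
so the estimate is $29\eps$-accurate.

Let $\pi_1$ be centered with independent coordinates, of variance $1+\sigma_i^2$ on $H$ and $1/k$ on $S$. The relative entropy is at most $2k\log(1+kA^2/\eps^2)$ on $H$, by \eqref{eq:kl}, and at most $k/2$ on $S$. Lemma~\ref{lem:fd} and Theorem~\ref{th:scg} complete the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

We use two properties of a standard Gaussian conditioned on a convex set of positive measure. Its covariance is at most the identity \cite{bl}. Under it, a $\Lambda$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\Lambda^2)}$ \cite{ledoux}.

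Fix $\beta\ge3$, and let $\kappa=-\log\bP[|Z|\le\beta]$ for a standard normal $Z$. Let $V$ be an $m\times d$ matrix of independent standard normals conditioned on $[-\beta,\beta]$, with rows $v_1,\dots,v_m$. A \emph{probe} $(x,u)\in\bR^d\times\bR^d$ returns the least index $j$ maximizing $v_j\cdot x$, together with $v_j\cdot x$ and $v_j\cdot u$.

\begin{lemma}[Posterior means]\label{lem:post}
If an algorithm makes at most $q$ probes and returns $\hat x\in[-1,1]^d$, then
\[
\bE\Big(\sum_{j=1}^mv_j\cdot\hat x\Big)^2\le d\,\big(4\kappa md+12q\log(4m)+m\big).
\]
\end{lemma}

\begin{proof}
By conditioning on its random seed, we may assume that the algorithm is deterministic.

\emph{Messages.} A message reveals $\max\{v_j\cdot x,\tau\}$, where $j$, $x$ and $\tau\in[-\infty,\infty)$ are determined by earlier messages. It imposes one linear equation or one linear inequality on one row. By induction, the rows are independent given the messages, and row $j$ has law $\cN_{E_j}(\,\cdot\mid P_j)$. Here $E_j$ is an affine subspace whose point nearest the origin is $o_j$, the measure $\cN_{E_j}$ is the standard Gaussian on $E_j$ centered at $o_j$, and $P_j\subseteq E_j$ is convex and almost surely of positive measure. Define
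\[
I_j=-\log\cN_{E_j}(P_j),\qquad\Phi_j=I_j+\tfrac14\|o_j\|_2^2\ \ge0 .
\]
Initially $\sum_j\Phi_j=\kappa md$.

Let $\bar v_j$ be the conditional mean of row $j$. For $w$ parallel to $E_j$, Jensen's inequality gives $w\cdot(\bar v_j-o_j)\le I_j+\|w\|_2^2/2$. Taking $w=\bar v_j-o_j$, which is orthogonal to $o_j$, we obtain
\begin{equation}\label{eq:mean}
\|\bar v_j\|_2^2\le\|o_j\|_2^2+2I_j\le4\Phi_j .
\end{equation}

\emph{The cost of a message.} If $v_j\cdot x$ is constant on $E_j$, nothing changes. Otherwise, let $w$ be the normalized projection of $x$ onto the direction space of $E_j$, and put $Y=w\cdot(v_j-o_j)$. Let $E_{j,y}$ be the slice of $E_j$ on which $Y=y$. With respect to the standard normal law, $Y$ has conditional density
\[
\rho(y)=\cN_{E_{j,y}}(P_j\cap E_{j,y})\,/\,\cN_{E_j}(P_j).
\]
Let $p$ be the conditional probability that $v_j\cdot x>\tau$. On this event $Y$ is revealed, $o_j$ becomes $o_j+Yw$, and $\Phi_j$ changes by $\log(e^{Y^2/4}/\rho(Y))$. On its complement, $\Phi_j$ increases by $-\log(1-p)$. Since $\bE[e^{Y^2/4}/\rho(Y)]\le\bE e^{Z^2/4}=\sqrt2$, Jensen's inequality bounds the expected change by
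\begin{equation}\label{eq:msg}
p\log(\sqrt2/p)-(1-p)\log(1-p)\le p\log(4/p).
\end{equation}

\emph{Simulating a probe $(x,u)$.} Call row $j$ open if $v_j\cdot x$ is not constant on $E_j$. The values of the other rows are already known. If some row is open, choose $\tau$ so that, with conditional probability exactly $1/2$, all open rows have $v_j\cdot x\le\tau$. This is possible because their laws are continuous. In a \emph{sweep}, each open row in turn sends $\max\{v_j\cdot x,\tau\}$. If one of them exceeds $\tau$, the maximum and all maximizers are known. Otherwise we repeat with a new threshold. The expected number of sweeps is at most two. Finally, the least maximizer sends $v_j\cdot u$, using $\tau=-\infty$.

Within a sweep, the exceedance probabilities satisfy $\prod_j(1-p_j)=1/2$, so $\sum_jp_j\le1$. The function $p\log(4/p)$ is concave and increasing on $[0,1]$. By \eqref{eq:msg}, a sweep therefore raises $\sum_j\Phi_j$ by at most $\log(4m)$ in conditional expectation. The final message costs at most $\log4$. Sum these bounds up to a bounded number of sweeps and pass to the limit by Fatou's lemma. At termination,
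\begin{equation}\label{eq:pot}
\bE\sum_j\Phi_j\le\kappa md+3q\log(4m).
\end{equation}

\emph{Orthogonality.} Each $\bar v_j$ is a bounded martingale starting at zero. A message changes the mean of only one row, and that row is chosen in advance. Hence $\bar v_j\cdot\bar v_l$ is a bounded martingale for $j\ne l$, and has expectation zero at termination. By \eqref{eq:mean} and \eqref{eq:pot},
\[
\bE\Big\|\sum_j\bar v_j\Big\|_2^2=\sum_j\bE\|\bar v_j\|_2^2\le4\kappa md+12q\log(4m).
\]
The output $\hat x$ is determined by the messages, and $\|\hat x\|_2^2\le d$. Given the messages, $\sum_jv_j\cdot\hat x$ has mean $\sum_j\bar v_j\cdot\hat x$. Its variance is at most $md$, by independence and the covariance bound. The claim follows from Cauchy--Schwarz.
\end{proof}

\begin{lemma}[One scale]\label{lem:block}
There are universal constants $\beta\ge3$, $d_0$ and $c_0>0$ with the following property. Let $d\ge d_0$, $\mu\in[1/2,d]$, $m=\lceil\mu/1000\rceil$, and $\phi(x)=\beta^{-1}\max_jv_j\cdot x$. Every algorithm that makes at most $c_0\mu d/\log(2d)$ probes and returns $\hat x\in[-1,1]^d$ satisfies
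\[
\bP\Big[\phi(\hat x)-\min_{[-1,1]^d}\phi<c_0d/\sqrt\mu\Big]\le1/16 .
\]
\end{lemma}

\begin{proof}
Fix a unit vector $\lambda\in\bR^m$. Each coordinate $Y$ of $V^\top\lambda$ has $0.97\le\bE Y^2\le1$ and $\bE Y^4\le3$. H\"older's inequality gives $1/2\le\bE|Y|\le1$. The map $V\mapsto\|V^\top\lambda\|_1$ is $\sqrt d$-Lipschitz, so its value lies in $[3d/8,9d/8]$ except with probability $2e^{-d/128}$.

Take a $1/8$-net of the unit sphere with at most $17^m$ points. Since $m\le d/1000+1$, for large $d_0$ these bounds hold on the whole net with probability at least $31/32$. On that event, the supremum of $\|V^\top\lambda\|_1$ over the sphere is at most $9d/7$, and the infimum is at least $3d/8-9d/56>d/5$. By the minimax theorem, with $\lambda$ now ranging over probability vectors,
\[
\min_{[-1,1]^d}\beta\phi=-\min_\lambda\|V^\top\lambda\|_1\le-\frac d{5\sqrt m}.
\]

On the other hand, $\beta\phi(\hat x)\ge\frac1m\sum_jv_j\cdot\hat x$. For $q$ probes, Lemma~\ref{lem:post} and Markov's inequality give
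\[
\bP\Big[\beta\phi(\hat x)\le-\frac d{10\sqrt m}\Big]\le100\Big(4\kappa+\frac{12q\log(4m)}{md}+\frac1d\Big)\le100\Big(4\kappa+24000c_0+\frac1{d_0}\Big).
\]
This is at most $1/32$ for large $\beta,d_0$ and small $c_0$. Outside the two exceptional events, the error is at least $d/(10\beta\sqrt m)$. Since $m\le2\mu$, decreasing $c_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Rescale to $\cK=[-1,1]^n$, order the weights decreasingly, and put $a_i=0$ for $i>n$. At any point, the errors for the two functions $\pm a\cdot x$ sum to $2A$. So at least one query is needed for accuracy $\eps<A$. This proves the theorem when $k$ is bounded by a universal constant.

We may therefore assume that $r=\lfloor(k-1)/3\rfloor\ge d_0$. We have $\Psi_a(3r,\eps)>1$, and the indices $i<r$ contribute at most $1/3$ to this sum. Hence one of the following two cases holds. In each case we give a random instance on which the algorithm fails with probability at least $3/4$. It then fails with that probability on some fixed instance.

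\emph{Case 1: $\sum_{i>r^2}a_i>\eps/3$.} Let $d=r^2$, and split the coordinates into their residue classes $J_1,\dots,J_d$ modulo $d$. The weight $A_l=\sum_{i\in J_l}a_i$ satisfies
\[
A_l\ge\sum_{j\ge1}a_{jd}\ge\frac1d\sum_{i\ge d}a_i\ge\alpha:=\frac\eps{3d}.
\]
The linear map $y_l(x)=\sum_{i\in J_l}a_ix_i/A_l$ sends $\cK$ onto $[-1,1]^d$. Take $f(x)=\alpha\phi(y(x))$, with $\phi$ from Lemma~\ref{lem:block} for $\mu=1$. The subgradients of $\phi$ have entries in $[-1,1]$, so those of $f$ satisfy $|g_i|\le a_i$. The oracle uses the subgradient given by the least maximizing row. Every query in the theorem can then be answered by one probe. With at most $c_0r^2/\log(2r^2)$ queries, the error is at least $c_0\eps/3$ with probability at least $15/16$.

\emph{Case 2: $\sum_{r\le i\le r^2}a_i^{2/3}>\frac13(3r\eps)^{2/3}$.} For integers $0\le b\le\log_2r$, put $t_b=2^br$, and let $t_{-1}=0$. Block $b$ consists of the coordinates $J_b=(t_{b-1},t_b]$. Its size $n_b$ is at least $\max\{r,t_b/2\}$, and its weights are at least $\alpha_b=a_{t_b}$. Also $\sum_bn_b\le r^2$. The intervals $[t_b,2t_b)$ cover $[r,r^2]$, so
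\[
W:=\sum_bn_b\alpha_b^{2/3}\ge\frac12\sum_{r\le i\le r^2}a_i^{2/3},\qquad\text{and hence}\qquad\frac{W^{3/2}}r\ge\frac\eps5 .
\]

Give block $b$ the mass $w_b=n_b\alpha_b^{2/3}/W$. These masses sum to one. Put $\mu_b=r^2w_b/n_b\le n_b$, and call the block \emph{active} if $\mu_b\ge1/2$. The inactive blocks have total mass at most $\sum_bn_b/(2r^2)\le1/2$. An active block has $\alpha_b>0$, so it lies within $\{1,\dots,n\}$. Define
\[
f(x)=\sum_{b\text{ active}}\alpha_b\,\phi_b(x_{J_b}),
\]
where the $\phi_b$ are independent instances of Lemma~\ref{lem:block} with parameters $(n_b,\mu_b)$. This function obeys the Lipschitz bounds, and its error is the sum of the nonnegative errors of the blocks. A coordinate query costs at most one probe. A query for $f(x)$ and $g(x)\cdot u$ costs at most $1+\log_2r$ probes.

Let $q_*=c_0r^2/\log(2r^2)$, and suppose the algorithm makes at most $q_*/8$ probes in total. Assign to active block $b$ the budget $w_bq_*\le c_0\mu_bn_b/\log(2n_b)$ and the target error
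\[
\delta_b=\frac{c_0\alpha_bn_b}{\sqrt{\mu_b}}=\frac{c_0w_bW^{3/2}}r\ge\frac{c_0w_b\eps}5 .
\]
On every run, the blocks that exceed their budgets have total mass at most $1/8$.

Call an active block \emph{lucky} if it stays within its budget and has error less than $\delta_b$. Condition on the other blocks, and stop the algorithm just before it would exceed this budget. Lemma~\ref{lem:block} applies to the stopped algorithm, so the block is lucky with probability at most $1/16$. By Markov's inequality, the lucky blocks have mass at most $1/4$ with probability at least $3/4$.

On that event, blocks of total mass at least $1-\frac12-\frac18-\frac14=\frac18$ have error at least $\delta_b$. The total error is then at least $c_0\eps/40$. Since $r$ is of order $k$, both bounds follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gen}]
Choose nonnegative $R\in\cK$ and $L\in\cG$ that attain $k_{\cK,\cG}(\eps)$ and satisfy $R\cdot L>\eps$. If $k\ge2$, every maximizing pair has this property. If $k=1$, take a pair attaining $A$. The boxes with corners $R$ and $L$ lie in $\cK$ and $\cG$.

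Given an instance $f$ of the box problem, put
\[
\tilde f(x)=\tfrac12\Big(f(x)+\sum_iL_i(|x_i|-R_i)_+\Big).
\]
This function is convex, its subgradients lie in $\cG$, and each of its values costs one value of $f$. Let $\Pi$ be the projection onto the box with corner $R$. Then $\tilde f(x)\ge\frac12f(\Pi x)$, with equality on that box. So an $\eps'$-minimizer of $\tilde f$ over $\cK$ projects to a $2\eps'$-minimizer of $f$ over the box. Apply Theorem~\ref{th:lower}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ell}]
Work in the principal axes. The inscribed pairs of boxes have weights $a_i=s_iu_iv_i$, where $u,v\ge0$ have Euclidean norm at most one. For a positive integer $j$, put $t_i=\min\{1/j,\,s_i^2/(j\eps)^2\}$. Then $k$ is the least $j$ with $\sum_{s_i>\eps}t_i\le1$.

Take $j=k$, and split $\Psi_a(k,\eps)$ into three parts. The indices with $s_i\le\eps$ contribute at most $\sum_iu_iv_i\le1$. Of the others, those with $t_i=1/k$ contribute at most one. By H\"older's inequality, the rest contribute at most $\sum t_i^{1/3}(u_iv_i)^{2/3}\le1$. Hence $\Psi_a(3k,3\eps)\le\frac13\Psi_a(k,\eps)\le1$, that is, $k_{\cK,\cG}(3\eps)\le3k$. Theorem~\ref{th:gen} gives the upper bound, which is trivial if $3\eps\ge s_1$.

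If $k\ge2$, take $j=k-1$. Choose a set of indices with $s_i>\eps$ on which $1<\sum t_i\le2$. Put $u_i=v_i=\sqrt{t_i/2}$ on this set, and zero elsewhere. Then $a_i=s_it_i/2$ on the set, and each of the three terms in the $i$th summand of $\Psi_a(j,\eps/2)$ is at least $t_i$. So $k_{\cK,\cG}(\eps/2)\ge k$, which also holds for $k=1$. Corollary~\ref{cor:gen} gives the lower bound.
\end{proof}

\end{document}
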